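# Boundary Terms and Sharp Rates for Geodesic Minimal Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The geodesic minimal spanning tree (GMST) of Costa and Hero estimates the dimension and entropy of data on a manifold. It rests on a law of large numbers for the length of the tree. We find the next term in that law. For a positive Lipschitz density on a compact $m$-dimensional manifold, the correction has relative order $n^{-1/m}$ and equals a universal positive constant times an integral over the boundary. Curvature and the gradient of the density contribute only at a polynomially smaller order. For Hölder densities that may vanish we determine the exact worst-case rate, improving the bounds of Hero, Costa and Ma and of Koo and Lee. The main tool is a percolation estimate that holds simultaneously over a range of intensities containing the critical one.*

## 1 Introduction

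Let $\mathcal Y_n$ consist of $n$ independent points with density $f$ on an $m$-dimensional manifold $\mathcal M$. Let $L_\gamma(\mathcal Y_n)$ be the sum of the $\gamma$-th powers of the edge lengths of their minimal spanning tree (MST), and put $\alpha=1-\gamma/m$. Costa and Hero [4, 5] extended the Beardwood–Halton–Hammersley (BHH) theorem to this setting. For $0<\gamma<m$,

$$n^{-\alpha}L_\gamma(\mathcal Y_n)\longrightarrow \beta\int_{\mathcal M}f^\alpha \tag{1}$$

almost surely and in mean. The exponent reveals the dimension and the limit reveals the Rényi entropy. The bias of the resulting estimators depends on the error in (1).

Earlier work on this error is of two kinds. Subadditive methods give its order for uniform points in a cube [9, 13], but much slower rates for non-uniform densities [7, 11]. Local methods work on manifolds [15] and give boundary expansions for nearest neighbor distances [14]. They rely on short-range dependence, whereas the MST is tied to critical percolation [3].

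We improve (1) in two ways. First, for positive Lipschitz $f$ and every $\gamma>0$,

$$E L_\gamma(\mathcal Y_n)=\beta n^\alpha\int_{\mathcal M}f^\alpha+\tau n^{\alpha-1/m}\int_{\partial\mathcal M}f^{\alpha-1/m}+o(n^{\alpha-1/m}),$$

with $\tau=\tau(m,\gamma)>0$. For $m\ge3$ this also holds almost surely. To our knowledge, the existence of the second coefficient is new even for uniform points in a cube. Second, over all $s$-Hölder densities the worst-case bias in (1) has order exactly $n^{-s\alpha/(m+s)}$.

Our scope is limited to noiseless samples, and we do not optimize the exponent in the remainder. Sec. 2 gives the background, Sec. 3 states and proves the theorems, and Secs. 4 and 5 draw the consequences.

## 2 Background

### 2.1 A Surface Example

Take $\gamma=1$ and uniform points on a surface of unit area in $\mathbb R^3$. By (1), the mean length is asymptotic to $\beta\sqrt n$ whatever the surface. We will see that it is $\beta\sqrt n+o(1)$ on a sphere, while a hemisphere adds $\tau$ times the length of its rim. Points near the rim have fewer routes by which to join the tree.

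### 2.2 Geometric Setting

Let $\mathcal N$ be a smooth connected Riemannian manifold without boundary, of dimension $m\ge2$, with geodesic distance $d$. Let $\mathcal M\subseteq\mathcal N$ be the compact closure of a connected open set whose boundary is Lipschitz or empty. Write $\sigma$ for surface measure on $\partial\mathcal M$. Edges are measured by $d$ until Sec. 4.

Balls of $\mathcal M$ of radius $r\le\operatorname{diam}\mathcal M$ have volume of order $r^m$. The points within $r$ of $\partial\mathcal M$ have volume $O(r)$. Also, $\mathcal M$ satisfies a uniform interior cone condition.

Put
$$p=\gamma/m,\qquad d\omega(\lambda)=p\lambda^{p-1}d\lambda,\qquad w_k=\frac1{k(k+1)}\quad(k\ge1).$$
Let $B_r$ be the closed ball of radius $r$ about $0\in\mathbb R^m$. The positive constants $c,C$ never depend on $n$ or $k$. *Negligible* means smaller than every power of $1/n$. We use the Mecke formula, the Harris–FKG inequality and the spatial Markov property of Poisson processes [12].

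### 2.3 Clusters and Tree Length

In a finite set $X\subset\mathcal M$, join points at distance at most $t$. Let $N_t$ be the number of clusters of this $t$-graph and $C_t(x)$ the cluster of $x$. By Kruskal's algorithm the MST has $(N_t-1)_+$ edges longer than $t$. Hence, as in Avram and Bertsimas [2],

$$L_\gamma(X)=\int_0^\infty\gamma t^{\gamma-1}(N_t-1)_+\,dt,\qquad N_t=\sum_{x\in X}\sum_k w_k\mathbf 1\{|C_t(x)|\le k\}. \tag{2}$$

By packing, $N_t\le Ct^{-m}$ for $t\le\operatorname{diam}\mathcal M$, and adding a point changes $N_t$ by at most $C$. Integration gives the familiar bound

$$|L_\gamma(X)-L_\gamma(X')|\le C|X\triangle X'|^\alpha\qquad(\gamma<m). \tag{3}$$

Let $\mathcal P$ be a Poisson process of intensity $\nu$ on $\mathcal M$. Let $P_k(x,t)$ be the probability that $|C_t(x)|\le k$ in $\mathcal P\cup\{x\}$.

**Lemma 1.** *Let $h$ be a negative power of $n$, let $t_0=h\log n$, and suppose $\nu\ge ch^{-m}$. The $t_0$-graph is connected except with negligible probability, and*

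$$P_k(x,t)\le ke^{-c(t/h)^m}\qquad(t\le t_0,\ k\le ct_0^{-m}). \tag{4}$$

*With $u_k(x)=\int_0^{t_0}\gamma t^{\gamma-1}P_k(x,t)\,dt$,*

$$u_k(x)\le Ch^\gamma\log^\gamma(2k),\qquad EL_\gamma(\mathcal P)=\sum_kw_k\int_{\mathcal M}\nu u_k+O(t_0^\gamma). \tag{5}$$

*The connectivity statement and the last formula also hold for $\mathcal Y_n$, with $\nu=nf$ and with $P_k$ computed from $\mathcal Y_{n-1}$.*

*Proof.* Take a maximal $t/4$-separated net in $\mathcal M$ and link net points within $t/2$ of each other. This graph is connected and has order $t^{-m}$ vertices. The open $t/8$-balls about its vertices are disjoint, and each is empty with probability at most $e^{-c(t/h)^m}$.

If all the balls are occupied, the $t$-graph is connected. If $k$ linked balls are occupied, one of them centered within $t/4$ of $x$, then $|C_t(x)|>k$. This proves the first two claims.

The bound on $u_k$ follows from (4) for $k\le ct_0^{-m}$ and from $u_k\le t_0^\gamma$ otherwise. The last formula follows from (2) and the Mecke formula, or exchangeability in the case of $\mathcal Y_n$. ∎

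### 2.4 Comparison with the Tangent Space

In $\mathbb R^m$ we always join points at distance at most $1$. Add the origin to a Poisson process of intensity $\nu$, and let $q_k(\nu)$ be the probability that its cluster has at most $k$ points. This decreases in $\nu$ and depends only on the restriction of $\nu$ to $B_k$. A chain of $k$ small balls gives

$$q_k(\nu)\le ke^{-c\lambda} \tag{6}$$

if $\nu\ge\lambda$ on $B_{Ck^{1/m}}$, or on the part in $B_k$ of a cone with apex $0$ and fixed aperture.

Let $\|\cdot\|$ be the norm of $L^1(B_k)$. Conditioning on the added and removed points gives

$$|q_k(\nu)-q_k(\nu')|\le\|\nu-\nu'\|,\qquad q_k(\lambda+\psi)=q_k(\lambda)+\int J_k(\lambda,|z|)\psi(z)\,dz+O(\|\psi\|^2). \tag{7}$$

Here $J_k$ is the mean change in the indicator of the event when a point is added at $z$. It is bounded by $1$, vanishes for $|z|>k$, and is $Ck^m$-Lipschitz in $\lambda$.

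For $x\in\mathcal M$ and $r$ below a small constant $r_0$, define charts on $B(x,r)\subset\mathcal N$ by
$$\Phi^\pm(y)=(1\pm Cr^2)\,t^{-1}\exp_x^{-1}(y).$$
Normal coordinates distort distance and volume by $1+O(r^2)$. For large $C$, therefore, $\Phi^+$ creates no edge and $\Phi^-$ destroys no edge of the $t$-graph. Extend $\nu$ by zero outside $\mathcal M$. The image intensities satisfy $\nu^\pm(\Phi^\pm(y))=(1+O(r^2))t^m\nu(y)$, and

$$q_k(\nu^-)\le P_k(x,t)\le q_k(\nu^+)\qquad\text{if }2kt\le r. \tag{8}$$

## 3 Entropic Graph Asymptotics on Manifolds

### 3.1 The BHH Theorem and Known Rates

In Euclidean space (1) is Steele's theorem [16]. For uniform points in $[0,1]^m$ the bias has order $n^{-1/m}$ [9, 13]. For $s$-Hölder densities on the cube, with $s\le1$ and $\gamma<m-1$, the bound of [7] and [11, Thm. 4] is

$$O\big(n^{-s\alpha/(m+s(m-\gamma))}\big). \tag{9}$$

Let $H_z=\{y\in\mathbb R^m:y_m\ge-z\}$, and define

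$$D_k(\lambda)=\int_0^\infty[q_k(\lambda\mathbf 1_{H_z})-q_k(\lambda)]\,dz,\qquad \beta_k=\int q_k(\lambda)\,d\omega,\qquad \tau_k=\int\lambda^{1/m}D_k(\lambda)\,d\omega.$$

Our constants are $\beta=\sum w_k\beta_k$ and $\tau=\sum w_k\tau_k$. By (6), $\beta_k\le C\log^p(2k)$. Since $D_k\ge0$ and $D_1>0$, we have $\tau>0$. Its finiteness is proved below.

The difficulty can be seen in (5) and (8). A cluster of $k$ points may feel the density at a distance of order $kn^{-1/m}$, and $\sum kw_k$ diverges. We need to replace $k$ here by a smaller power of $k$.

### 3.2 Localization in $\mathbb R^m$

The next proof adapts Cerf's treatment of two arms from distant sites and his count of crossing clusters [6, Secs. 6–8]. Its martingale estimate descends from Aizenman, Kesten and Newman [1] and Hutchcroft [8]. The additional point is that we control all intensities at once.

**Lemma 2.** *There is $\delta=\delta(m)\in(0,1/4]$ such that the following holds for large $k$, with $\ell=k^{1-\delta}$ and $\Lambda=\log^2k$. Let $\mu:\mathbb R^m\to[0,2]$ equal $1$ on $B_{4\ell}$. Let Poisson points arrive at rate $\mu$, and let $\mathcal P_\lambda$ be those present at time $\lambda$.*

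*Let $\mathcal E_x$ be the event that, for some $\lambda\le\Lambda$, the cluster of $x$ in $\mathcal P_\lambda\cup\{x\}$ has at most $k$ points and is not contained in $B_{3\ell}$. Then*
$$\frac1{\operatorname{vol}B_\ell}\int_{B_\ell}P(\mathcal E_x)\,dx\le Ck^{-2\delta}.$$

*Proof.* We may assume $\mu=0$ outside $B_{2k}$. Put $\rho=k^{3\delta}$ and $R=k^{1/(2m)}$. Our choice of $\delta$ will give $\Lambda\ll\rho\ll R\ll\ell$. Constants in this proof depend only on $m$, and in particular not on $\delta$.

Tile space by cubic cells of diameter $1/2$. The points in a cell $a$ belong to one cluster $C_a$, which we take to be empty if $a$ is empty. Let $\mathcal A$ be the set of ordered pairs of distinct cells in $B_{3\ell}$ whose centers are within $\rho$. Write $B(a,r)$ for the ball about the center of $a$.

Let $W_\lambda(a,b,j)$ be the event that, at time $\lambda$, $C_a\ne C_b$ and both have at least $j$ points. Let $\pi_\lambda(a,b,j)$ be its probability.

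*Step 1: connecting nearby cells.* Say that a cell $a\subset B_{3\ell}$ has an *arm* if $C_a$ leaves $B(a,\rho)$. The probability of this is continuous in $\lambda$ and does not depend on $a$. Choose $\lambda_*$ at which it equals $1/\rho$. An arm requires $a$ to be occupied, so $\lambda_*\ge1/\rho$.

Stop an arm at its first exit from $B(a,\rho)$ and take a union bound over the cell of its endpoint. By isometry invariance there is $r\in[\rho-1,\rho+2]$ with the following property. At constant intensity $\lambda_*$, two balls of radius $1/4$ with centers $r$ apart are joined, within distance $\rho+1$ of the first center, with probability at least $\rho^{-C}$.

For $(a,b)\in\mathcal A$, choose a point at distance $r$ from both centers. Apply Harris–FKG to the two connections to its $1/4$-ball and to the events that $a$ and $b$ are occupied. This gives

$$P(a\text{ is joined to }b\text{ within }B(a,3\rho)\text{ at time }\lambda)\ge\rho^{-C}\qquad(\lambda\ge\lambda_*). \tag{10}$$

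*Step 2: a bound averaged over time.* We claim that for all $j\ge1$,

$$\sum_{\mathcal A}\int_{[\lambda_*,2\Lambda]}\pi_\lambda(a,b,j)\,d\lambda\le\rho^Ck^m/j. \tag{11}$$

Let $V_\lambda$ be the set of locations in $B_{4\ell}$ adjacent to two distinct clusters of size at least $j$.

Condition on $C_a=S$ with $|S|\ge j$, and write $S^+$ for the closed $1$-neighborhood of $S$. The remaining points form a Poisson process $\mathcal P'$ outside $S^+$. Let $S'$ be the cluster of $b$ in $\mathcal P'$, and put
$$Z=S^+\cap\big((S')^+\cup b\big)\cap B(a,3\rho).$$

Complete $\mathcal P'$ to a copy of $\mathcal P_\lambda$ using fresh points in $S^+$. On any path from $b$ to $a\subset S^+$ within $B(a,3\rho)$, the first point in $S^+$ is a fresh point of $Z$. So (10) gives $\lambda E[\operatorname{vol}Z\mid S]\ge\rho^{-C}$.

Both $\operatorname{vol}Z$ and the event $\{|S'|\ge j\}$ increase with $\mathcal P'$. Given $S$, this event is $W_\lambda(a,b,j)$, and on it $Z\subset V_\lambda$. Harris–FKG and averaging over $S$ yield
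$$\pi_\lambda(a,b,j)\le\rho^C E\operatorname{vol}\big(V_\lambda\cap B(a,3\rho)\big).$$

By the Mecke formula, $\int_0^{2\Lambda}E\operatorname{vol}V_\lambda\,d\lambda$ is at most the mean number of arrivals that merge two clusters of size at least $j$. Each such arrival lowers the number of these clusters. That number rises, by one, only when at least $j$ points first come to belong to such a cluster. There are therefore at most $|\mathcal P_{2\Lambda}|/j$ mergers.

Finally, $E|\mathcal P_{2\Lambda}|\le C\Lambda k^m$, and each location lies in $B(a,3\rho)$ for at most $\rho^C$ pairs. This proves (11).

*Step 3: all times at once.* Call $(a,b)\in\mathcal A$ *bad* if $W_\lambda(a,b,\ell)$ occurs for some $\lambda\in[\lambda_*,\Lambda]$. Let $O$ be the complement of $B(a,R)$. Let $F$ be the indicator that no cluster meets both $a$ and $b$, and put
$$I_\lambda=\int_O E\big[F(\mathcal P_\lambda)-F(\mathcal P_\lambda\cup\{y\})\big]\mu(y)\,dy.$$

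The two clusters of a bad pair either stay distinct throughout $[\Lambda,2\Lambda]$, or are merged by time $2\Lambda$. The merging point lies in $B(a,R)$ or in $O$. Hence

$$P((a,b)\text{ bad})\le\int_{[\lambda_*,2\Lambda]}\big[CR^m\pi_\lambda(a,b,\ell)+I_\lambda\big]\,d\lambda. \tag{12}$$

Fix $\lambda$. The Mecke formula gives $\lambda I_\lambda=-E[FX]$, where $X=|\mathcal P_\lambda\cap O|-\lambda\int_O\mu$.

Reveal the cells $a$ and $b$. At step $i$, reveal the unit balls about the $i$-th points, when these exist, in breadth-first searches of $C_a$ and $C_b$. Let $X_i$ be the conditional mean of $X$ after step $i$. The increments of this martingale are conditionally centered Poisson variables with parameters at most $C\Lambda$. Burkholder's inequality gives
$$\Big\|\max_{i\le2j}|X_i|\Big\|_{L^4}\le C(j\Lambda)^{1/2}.$$
Also $X_i=0$ for $i\le R/2$, because the search has not yet reached $O$.

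The variable $\xi=\min(|C_a|,|C_b|)$ is a stopping time. At step $\xi$ one of the clusters is completely known, and hence so is $F$. Thus $E[FX]=E[FX_\xi]$. On $\{F=1,\ \xi\ge j\}$ the event $W_\lambda(a,b,j)$ occurs. Splitting according to $j\le\xi<2j$ and using Hölder's inequality,
$$I_\lambda\le\rho^C\sum_{j\ge R/4,\ j\text{ dyadic}}j^{1/2}\,\pi_\lambda(a,b,j)^{3/4}.$$

By (11), the bound $|\mathcal A|\le\rho^Ck^m$ and Hölder's inequality again,
$$\sum_{\mathcal A}\int_{[\lambda_*,2\Lambda]}\pi_\lambda(a,b,j)^{3/4}\,d\lambda\le\rho^Ck^mj^{-3/4}.$$
Summing (12) now gives, for some $C_0=C_0(m)\ge1$,

$$E\#\{\text{bad pairs}\}\le\rho^Ck^m\big(R^m/\ell+R^{-1/4}\big)\le\rho^{C_0}k^{m-1/(8m)}. \tag{13}$$

*Step 4: counting thin clusters.* Call a cluster of some $\mathcal P_\lambda$, $\lambda\le\Lambda$, *thin* if it has at most $k$ points, meets $B_{\ell+1}$ and leaves $B_{3\ell}$. It then has at least $\ell$ points. Clusters at different times are nested or disjoint, so the maximal thin clusters are disjoint. Let $T$ be their number.

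Fix an integer $r\in[3\ell/2,5\ell/2]$. Each maximal thin cluster has a point in the shell $\{r\le|y|<r+1\}$. Mark the cell of one such point. Different clusters mark different cells, since otherwise the later cluster would contain the earlier one.

Divide the cells meeting the shell into at most $C(\ell/\rho)^{m-1}$ groups, with the centers in each group within $\rho$ of one another. If a marked cell has no arm at time $\lambda_*$, its thin cluster occurs after $\lambda_*$. Two such cells in one group form a bad pair, as is seen at the later of their two times.

So, with at most one exception per group, every marked cell has an arm at time $\lambda_*$ or belongs to a bad pair. Each cell meets at most two shells. Averaging over $r$ gives
$$ET\le C(\ell/\rho)^{m-1}+\frac C\ell\Big(\frac{\ell^m}\rho+\rho^{C_0}k^{m-1/(8m)}\Big).$$

If $x\in B_\ell$ and $\mathcal E_x$ occurs, then $x$ is adjacent to a maximal thin cluster. The average in the lemma is therefore at most
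$$Ck\ell^{-m}ET\le Ck^{-2\delta}+Ck^{(m+1+3C_0)\delta-1/(8m)}.$$
Choose $\delta$ so that $(m+3+3C_0)\delta=1/(8m)$. ∎

Keep $\ell=k^{1-\delta}$. Let $\nu_{\lambda,a}$ equal $\lambda$ on $B_{6\ell}$ and $a\lambda$ outside it. Put $\overline q_k(\lambda)=q_k(\nu_{\lambda,0})$. Let $\underline q_k(\lambda)$ be the probability, at intensity $\lambda$, that the cluster of the origin has at most $k$ points and lies in $B_{6\ell-1}$. Both are probabilities of decreasing events determined in $B_{6\ell}$, and $\underline q_k\le q_k\le\overline q_k$.

**Lemma 3.** *For every $p>0$, $k\ge1$ and $a\in[1/2,2]$, with $C=C(m,p)$,*

$$\int(\overline q_k-\underline q_k)\,d\omega\le Ck^{-\delta}, \tag{14}$$

$$\int|q_k(\nu_{\lambda,a})-q_k(\lambda)|\,d\omega\le C|a-1|k^{-\delta}. \tag{15}$$

*Proof.* We give the proof for large $k$. For bounded $k$, exponential bounds like those used for $\lambda>\Lambda$ suffice.

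The difference $\overline q_k-\underline q_k$ is the probability that the cluster of $0$, computed within $B_{6\ell}$, has at most $k$ points and leaves $B_{6\ell-1}$. Translate this event to $x\in B_\ell$ and restrict the process to $B_{4\ell}$. For $\lambda\le\Lambda$ it then implies $\mathcal E_x$ with $\mu=\mathbf 1_{B_{4\ell}}$. Averaging over $x$, this range contributes at most $C\Lambda^pk^{-2\delta}$. For $\lambda>\Lambda$ use (6). This proves (14).

Next let $\mu$ equal $1$ on $B_{4\ell}$ and $a$ outside it. Let $Q(x,\lambda,a)$ be the probability that the cluster of $x\in B_\ell$ in $\mathcal P_\lambda\cup\{x\}$ has at most $k$ points. By monotonicity, the integrand in (15) is at most $|Q(x,\lambda,a)-Q(x,\lambda,1)|$. Call $y$ *pivotal* if adding it takes the size of this cluster above $k$. Then
$$-\partial_aQ=\lambda\int_{|y|>4\ell}P(y\text{ pivotal})\,dy.$$

By the Mecke formula, $a\int_0^\Lambda|\partial_aQ|\,d\lambda/\lambda$ is the probability that the size first exceeds $k$ by time $\Lambda$, through an arrival outside $B_{4\ell}$. The cluster just before that arrival realizes $\mathcal E_x$. Hence
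$$\int_0^\Lambda|\partial_aQ|\,d\omega\le2p\Lambda^pP(\mathcal E_x).$$
For $\lambda>\Lambda$ we have $|\partial_aQ|\le C\lambda k^mQ\le C\lambda k^{m+1}e^{-c\lambda}$. Average over $x$, apply Lemma 2, and integrate in $a$. ∎

### 3.3 A Second-Order BHH Theorem on Manifolds

We can now prove our main result.

**Theorem 1.** *There are $s_0<1$ and $\theta>0$, depending only on $m$, with the following property. Let $\gamma>0$, and let $f$ be a strictly positive density on $\mathcal M$ that is Hölder with exponent $s\in[s_0,1]$. Then $0<\tau<\infty$ and*

$$n^{-\alpha}EL_\gamma(\mathcal Y_n)=\beta\int_{\mathcal M}f^\alpha+\tau n^{-1/m}\int_{\partial\mathcal M}f^{\alpha-1/m}\,d\sigma+o(n^{-1/m}). \tag{16}$$

*If $\partial\mathcal M$ is smooth or empty, the remainder is $O(n^{-1/m-\theta})$. If $m\ge3$, then (16) also holds almost surely with the expectation removed.*

*Proof of Thm. 1.* Put $\varepsilon=n^{-1/m}$. We first treat a Poisson process of intensity $nf$, using Lemma 1 with $h=\varepsilon$. Substitute $t=\varepsilon\lambda^{1/m}$, so that $t_0$ corresponds to $\lambda_0=\log^mn$. Define
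$$G_k(\lambda)=\int_{\mathcal M}f(x)\big[P_k(x,t)-q_k(\lambda f(x))\big]\,dx,\qquad \Delta_k=\int_0^{\lambda_0}G_k\,d\omega.$$
Then

$$n^p\int_{\mathcal M} fu_k=\beta_k\int_{\mathcal M} f^\alpha+\Delta_k-e_k, \tag{17}$$

where $0\le e_k\le\int_{\lambda_0}^\infty\min(1,ke^{-c\lambda})\,d\omega$. The sum $\sum w_ke_k$ is negligible, and the normalized error in (5) is $O(n^{-1}\log^\gamma n)$. It remains to evaluate $\sum w_k\Delta_k$. We split it at $K=\varepsilon^{-\zeta}$, where $\zeta=\zeta(m)\in(0,1/8]$ is chosen below.

*Step 1: large $k$.* We show that

$$|\Delta_k|\le C\varepsilon^sk^{1-\delta/3}\qquad(k>K). \tag{18}$$

Here $\log n\le C\log k$, and we write $\lesssim$ for inequality up to a factor $C\log^Ck$. Put
$$r_1=12\ell t_0,\qquad r_2=2kt_0,\qquad \kappa=r_2k^{-\delta/2}\ge r_1,$$
$$g(x)=\int_0^{\lambda_0}|P_k(x,t)-q_k(\lambda f(x))|\,d\omega.$$
It suffices to prove $\int g\lesssim\kappa^s$. Since $g\lesssim1$, we may assume $\kappa\le r_0$ and discard the points within $r_1$ of $\partial\mathcal M$.

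At any other $x$, write $\lambda'=\lambda f(x)$ and use the charts $\Phi^\pm$ of radius $r_1$. With $\eta=Cr_1^s$, the intensities $\nu^\pm$ lie between $\lambda'e^{-\eta}$ and $\lambda'e^\eta$ on $B_{6\ell}$. So both $P_k(x,t)$ and $q_k(\lambda')$ lie between $\underline q_k(\lambda'e^\eta)$ and $\overline q_k(\lambda'e^{-\eta})$.

Replacing $\lambda$ by $\lambda e^\eta$ multiplies an $\omega$-integral over $(0,\infty)$ by $e^{-p\eta}$. Thus (14) gives
$$g(x)\lesssim k^{-\delta}+r_1^s.$$
If $r_2\ge k^{-\delta/2}$, then $k^{-\delta}\le\kappa$ and we are done. Otherwise $r_2$ is small, and the points within $r_2$ of the boundary contribute $\lesssim r_2k^{-\delta}+r_1^s\lesssim\kappa^s$.

At the remaining points use the charts of radius $r_2$. With $\eta=C(r_1^s+r_2^2)$ and $a=\exp(Cr_2^s)$,
$$\nu_{\lambda'e^{-\eta},\,1/a}\le\nu^\pm\le\nu_{\lambda'e^\eta,\,a}\quad\text{on }B_k.$$
By (8) and (15), $g(x)\lesssim r_2^sk^{-\delta}+r_1^s+r_2^2\lesssim\kappa^s$. This proves (18).

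*Step 2: small $k$, interior points.* Let $k\le K$, $\lambda\le\lambda_0$ and $r=2kt$. Write $\approx$ for equality up to $O(\varepsilon^{2s}(k\log n)^{C_1})$, where $C_1\ge1$ depends only on $m$.

If $d(x,\partial\mathcal M)>r$, then $\nu^\pm(z)\approx\lambda f(\exp_x(tz))$ on $B_k$. By (7) and (8),
$$P_k(x,t)-q_k(\lambda f(x))\approx\frac\lambda{t^m}\int_{\mathcal M}J_k\big(\lambda f(x),d(x,y)/t\big)\,(f(y)-f(x))\,dy.$$
The right side is $O(\varepsilon^s(k\log n)^C)$ at every $x\in\mathcal M$. So, after multiplication by $f(x)$, its integral over the interior points is $\approx$ its integral over $\mathcal M$. Symmetrizing in $x$ and $y$ turns the latter into
$$\frac\lambda{2t^m}\iint\big[f(x)J_k(\lambda f(x),d/t)-f(y)J_k(\lambda f(y),d/t)\big]\,(f(y)-f(x))\,dx\,dy,$$
where $d=d(x,y)$. The integrand vanishes for $d>kt$ and is at most $C(1+\lambda)k^m|f(x)-f(y)|^2$ in absolute value. The interior contribution to $G_k$ is therefore $\approx0$.

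*Step 3: small $k$, the boundary layer.* Let $\Omega_x^\pm=\Phi^\pm(\mathcal M\cap B(x,r))$. Use (7) to freeze the density at $f(x)$ in (8). Since the layer has volume $O(r)$, up to $\approx$ the quantity $G_k$ lies between the two nonnegative quantities
$$G_k^\pm(\lambda)=\int_{d(x,\partial\mathcal M)\le r}f(x)\big[q_k(\lambda f(x)\mathbf 1_{\Omega_x^\pm})-q_k(\lambda f(x))\big]\,dx.$$

By the cone condition and (6), the bracket is at most $\min(1,ke^{-c\lambda})$. When $d(x,\partial\mathcal M)>12\ell t$ we have $\Omega_x^\pm\supset B_{6\ell}$, so the bracket is also at most $(\overline q_k-\underline q_k)(\lambda f(x))$.

Use the first bound within $12\ell t$ of the boundary. Elsewhere use the second, substitute $\lambda'=\lambda f(x)$, and apply (14) with $p+1/m$ in place of $p$. This gives

$$\int_0^{\lambda_0}G_k^\pm\,d\omega\le C\varepsilon\ell\log^{p+1/m}(2k)+C\varepsilon k^{1-\delta}\le C\varepsilon k^{1-\delta/2}. \tag{19}$$

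Now fix $k$ and $\lambda$. Using a partition of unity, work in coordinates where $\mathcal M=\{x_m\ge\varphi(x')\}$, and write $x=(x',\varphi(x')+tu)$. The Lipschitz function $\varphi$ is differentiable at almost every $x'$. There, as $t\to0$, the set $\Omega_x^\pm$ converges in measure on $B_k$ to a rotated half-space $H_z$. Here $z$ is the limiting normal distance in units of $t$, and $t^{-1}$ times the volume element tends to $dz\,d\sigma$. By (7) and bounded convergence,
$$t^{-1}G_k^\pm(\lambda)\longrightarrow\int_{\partial\mathcal M}fD_k(\lambda f)\,d\sigma.$$
Since $t^{-1}G_k^\pm\le Ck^2e^{-c\lambda}$, we may integrate in $\lambda$:

$$\varepsilon^{-1}\int_0^{\lambda_0}G_k^\pm\,d\omega\longrightarrow\tau_k\int_{\partial\mathcal M}f^{\alpha-1/m}\,d\sigma. \tag{20}$$

Applied to a Euclidean ball, (19) and (20) show that $\tau_k\le Ck^{1-\delta/2}$. Hence $\tau<\infty$.

If $\partial\mathcal M$ is smooth, parametrize the layer by the normal distance $tz$. The volume element is $t(1+O(r))\,dz\,d\sigma$. Within $B_k$, the set $\Omega_x^\pm$ differs from a rotated $H_z$ by volume $O(tk^C)$. In this case

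$$G_k(\lambda)\approx t\int_{\partial\mathcal M}fD_k(\lambda f)\,d\sigma. \tag{21}$$

*Step 4: summation.* Take $\zeta=1/(8C_1)$ and $s_0=1-\zeta\delta/6$. After integration and summation over $k\le K$, the errors denoted by $\approx$ total $O(\varepsilon^{5/4})$. By (18),

$$\sum_{k>K}w_k|\Delta_k|\le C\varepsilon^sK^{-\delta/3}\le C\varepsilon^{1+\zeta\delta/6}. \tag{22}$$

Dominated convergence in $k$, based on (19) and (20), proves (16) for Poisson samples. For smooth or empty boundary, use (21) together with $D_k(\lambda)\le k^2e^{-c\lambda}$ and $\sum_{k>K}w_k\tau_k\le CK^{-\delta/2}$. This gives the stated remainder with $\theta=\zeta\delta/(6m)$.

*Step 5: fixed sample size.* Keeping $t_0$ fixed, let $U_k(n')$ be $\int fu_k$ for a Poisson process of intensity $n'f$. Let $\widehat U_k$ be the same quantity for $\mathcal Y_{n-1}$.

For $k\le K$, the ball $B(x,kt_0)$ has probability $b\le Cn^{-7/8}\log^mn$. By Poisson approximation to the binomial, the two samples restricted to this ball are within $nb^2+b$ in total variation. Thus
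$$n^p|\widehat U_k-U_k(n)|\le Cn^{-3/4}\log^Cn.$$

For $k>K$, put $n_\pm=n\pm\sqrt n\log n$. Outside a negligible event, $\mathcal Y_{n-1}$ can be nested between Poisson processes of intensities $n_\pm f$. So $\widehat U_k$ and $U_k(n)$ lie between $U_k(n_+)$ and $U_k(n_-)$, up to a uniformly negligible error. The estimates (17) and (22) apply to $n_\pm$, since $\lambda_0$ changes only by a factor $1+o(1)$. Therefore
$$n^p\sum_{k>K}w_k|\widehat U_k-U_k(n)|\le C\frac{\log n}{\sqrt n}\sum_{k>K}w_k\beta_k+C\varepsilon^{1+\zeta\delta/6}.$$
As $m\ge2$, both ranges contribute $O(n^{-1/m-\theta})$. This proves the assertions about the mean.

Finally, cut the integral in (2) at $t_0$. This changes $L_\gamma(\mathcal Y_n)$ only with negligible probability, and moving one point changes the truncated integral by at most $Ct_0^\gamma$. The bounded differences inequality and the Borel–Cantelli lemma give
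$$n^{-\alpha}|L_\gamma(\mathcal Y_n)-EL_\gamma(\mathcal Y_n)|=O(n^{-1/2}\log^{\gamma+1}n)\quad\text{a.s.}$$
For $m\ge3$ this is $o(n^{-1/m})$. ∎

### 3.4 Densities That May Vanish

Let $\mathcal F(s,A)$ be the class of all densities on $\mathcal M$ with $|f(x)-f(y)|\le A\,d(x,y)^s$. The next rate is polynomially faster than (9) throughout the range $\gamma<m-1$.

**Theorem 2.** *Let $0<\gamma<m$ and $0<s\le1$, and let $A$ be sufficiently large. For all large $n$,*
$$c\,n^{-s\alpha/(m+s)}\le\sup_{f\in\mathcal F(s,A)}\Big|n^{-\alpha}EL_\gamma(\mathcal Y_n)-\beta\int_{\mathcal M}f^\alpha\Big|\le C\,n^{-s\alpha/(m+s)}.$$

*Proof of Thm. 2.* Put $h=n^{-1/(m+s)}$. Before division by $n^\alpha$, the claimed order is $h^{\gamma-m}$. Constants below are uniform over the class.

*Upper bound.* Define
$$\tilde f(x)=h^s+\inf_{y\in\mathcal M}\{f(y)+Ah^{s-1}d(x,y)\},\qquad \nu=n\tilde f=h^{-m}v.$$
Then $|\tilde f-f|\le Ch^s$, $1\le v\le C/h$, and $v$ is $A/h$-Lipschitz.

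We can couple $\mathcal Y_n$ with a Poisson process $\mathcal P$ of intensity $\nu$ so that $E|\mathcal Y_n\triangle\mathcal P|\le\sqrt n+Cnh^s\le Ch^{-m}$. By (3), their mean lengths differ by $O(h^{\gamma-m})$. The same bound holds for $|\int\nu^\alpha-n^\alpha\int f^\alpha|$. By Lemma 1, it suffices to show that $\int\nu g\le Ch^{\gamma-m}$, where now
$$g(x)=\sum_kw_k\,|u_k(x)-\beta_k\nu(x)^{-p}|.$$

Fix $x$, and write $v=v(x)$ and $t_1=\nu(x)^{-1/m}\log v\le t_0$. We claim that

$$g(x)\le\frac{Ch^\gamma}v+Ch^\gamma\log^\gamma n\,\min\Big(1,\frac{t_1}{d(x,\partial\mathcal M)}\Big). \tag{23}$$

Each difference in $g$ is at most $Ch^\gamma\log^\gamma(2k)$. This proves (23) for bounded $v$, so assume $v$ is large. It also accounts for all terms with
$$k>K_x:=\min\{v^{1+1/(2m)},\ d(x,\partial\mathcal M)/(2t_1)\}.$$

For $k\le K_x$ and $t\le t_1$, apply (8) with $r=2kt_1$. Both $r$ and the relative oscillation of $\nu$ on $B(x,r)$ are at most the small number $\eta=Ckv^{-1-1/m}\log v$. So $P_k(x,t)$ lies between the two values $q_k(\nu(x)t^me^{\pm C\eta})$. By scaling, this range of $t$ contributes at most $Ch^\gamma\eta\beta_k$ to the $k$-th difference.

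For $t>t_1$, monotonicity and (6) bound both $P_k(x,t)$ and $q_k(\nu(x)t^m)$ by $ke^{-c\log^2v}\le v^{-3}$. Together with the tails (4) and (6), this gives a contribution of at most $Ch^\gamma v^{-2}$. Summing with the weights $w_k$ proves (23).

Multiply (23) by $\nu$ and integrate. Since $\nu\le Cn$ and $\nu t_1\le Cn^{1-1/m}\log n$,
$$\int\nu g\le Ch^{\gamma-m}+Ch^\gamma n^{1-1/m}\log^Cn.$$
The second term has smaller order, because $m/(m+s)>1-1/m$.

*Lower bound.* Fix a small ball $B(x_0,3r)\subset\mathcal M$ and a Lipschitz density $f_0$ that vanishes on it. For a large constant $D$, choose $N\ge c(Dh)^{-m}$ points $x_i\in B(x_0,r)$ that are $Dh$-separated. Put
$$\phi(x)=h^{s-1}\big(h-\min_id(x,x_i)\big)_+,\qquad f_1=\Big(1-\int\phi\Big)f_0+\phi.$$
Both $f_0$ and $f_1$ lie in $\mathcal F(s,A)$ when $A$ is large. Each of the $N$ bumps of $\phi$ has mass of order $1/n$. The constants below do not depend on $D$.

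A sample from $f_1$ consists of $I$ points in the bumps, with $EI\le CN$, and a sample $X$ of size $n-I$ from $f_0$. On average at least $cN$ bumps are occupied. For $t<r$ no bump point is adjacent to $X$, and for $t<(D-2)h$ different bumps are not adjacent. For $t\ge r$ we have $N_t\le C$. So (2) gives
$$E_{f_1}L_\gamma(\mathcal Y_n)\ge EL_\gamma(X)+cN(D-2)^\gamma h^\gamma-C.$$

Adding a point raises $L_\gamma$ by at most the $\gamma$-th power of its nearest neighbor distance, and these powers sum to at most $2L_\gamma$. By exchangeability and (3), the $j$-th point therefore raises the mean length by at most $Cj^{-p}$. Since $p<1$,
$$E_{f_0}L_\gamma(\mathcal Y_n)-EL_\gamma(X)\le Cn^{-p}EI\le CNh^\gamma.$$

Also $n^\alpha\int f_1^\alpha\le n^\alpha\int f_0^\alpha+CNh^\gamma$. Hence the unnormalized bias under $f_1$ exceeds that under $f_0$ by at least
$$Nh^\gamma\big(c(D-2)^\gamma-C\big)-C.$$
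For a fixed large $D$ this is at least a positive multiple of $h^{\gamma-m}$. One of the two biases is at least half as large in absolute value. ∎

## 4 The GMST Estimator

### 4.1 Choice of Edge Lengths

Suppose edges are measured by a symmetric function $d'$ with $d'\ge cd$ and $|d'-d|\le Cd^3$. Examples are the chordal distance of a smooth isometric embedding, and the path distance inside $\mathcal M$ when $\partial\mathcal M$ is smooth.

The same tree is minimal for every edge exponent. Evaluating each minimal tree with the other distance therefore gives $|L'_\gamma-L_\gamma|\le CL_{\gamma+2}$. Under the hypotheses of Thm. 1 this is $O(n^{\alpha-2/m})$ in mean and almost surely. In general it is $O(n^{\alpha-2/m}+\log n)$ by (2). Both theorems thus hold for $d'$.

For an isometric embedding, the GMST of [4] uses shortest-path distances in the ISOMAP neighborhood graph. Take any neighborhood radius of at least $n^{-1/m}\log n$, and set the length to zero if the graph is disconnected. For positive continuous $f$, Lemma 1 shows that this graph contains the chordal MST except with negligible probability. Graph distances dominate chords and equal them on that tree, so the two minimal lengths agree. Hence Thm. 1 holds for the GMST computed from the data.

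For a conformal parametrization, Thm. 1 with $\mathcal N=\mathbb R^m$ applies to the tree in the parameter domain. We do not analyze the error made by C-ISOMAP in estimating its edges.

### 4.2 Entropy and Dimension

Assume the hypotheses of Thm. 1, with $m\ge3$ and $\gamma<m$. Put
$$H=\frac m\gamma\log\int_{\mathcal M} f^\alpha,\qquad \widehat H_n=\frac m\gamma\log\frac{L_\gamma(\mathcal Y_n)}{\beta n^\alpha},\qquad \chi=\frac{\tau\int_{\partial\mathcal M}f^{\alpha-1/m}\,d\sigma}{\beta\int_{\mathcal M}f^\alpha}.$$
Then $n^{1/m}(\widehat H_n-H)\to m\chi/\gamma$ almost surely. The combination
$$\frac{2^{1/m}\widehat H_{2n}-\widehat H_n}{2^{1/m}-1}$$
has error $o(n^{-1/m})$, and it requires no knowledge of $\tau$ or of the boundary.

The slope $\hat a=\log_2[L_\gamma(\mathcal Y_{2n})/L_\gamma(\mathcal Y_n)]$ satisfies
$$n^{1/m}(\hat a-\alpha)\longrightarrow-\frac{(1-2^{-1/m})\chi}{\log2}\quad\text{a.s.}$$
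When the boundary is nonempty, $\gamma/(1-\hat a)$ therefore approaches $m$ from below. Its integer part is eventually $m-1$, so it should be rounded to the nearest integer.

## 5 Application

For uniform points in $[0,1]^m$, Thm. 1 gives
$$EL_\gamma(\mathcal Y_n)=\beta n^\alpha+(2m\tau+o(1))\,n^{\alpha-1/m}.$$
Kesten and Lee [10] proved that in this case $n^{1/2-\alpha}(L_\gamma-EL_\gamma)$ converges in law to a nondegenerate centered Gaussian. In the unit square, the unknown mean can now be replaced by the BHH limit: $L_1(\mathcal Y_n)-\beta\sqrt n$ converges in law to a Gaussian with mean $4\tau>0$.

## 6 Conclusion

For positive Lipschitz densities, the bias of the GMST at order $n^{-1/m}$ comes entirely from the boundary. For Hölder densities that may vanish, sparse regions dominate and set the exact rate $n^{-s\alpha/(m+s)}$. We leave open the true order of the bias on a closed manifold and the least Hölder exponent for which (16) holds.
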